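\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Backstepping With Time-Varying Command Filters: Model-Free Tracking in Vanishing Envelopes Up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Command filters free backstepping from repeated differentiation, but they make it hard to obtain zero tracking error with a bounded input. We give a command filtered state feedback that uses neither a plant model nor a derivative of the reference. It applies to square multivariable strict-feedback-like systems with triangular bounds, whose gain matrices have positive definite symmetric part. From every initial state, the tracking error lies after a prescribed time in a prescribed envelope, which may shrink to zero arbitrarily fast or close at a finite time. If the unmatched terms are triangular and sufficiently smooth, the input and all states are bounded whenever some bounded plant trajectory, even one planned with knowledge of the future, eventually tracks within a fraction $\theta<1/2$ of the envelope. For vanishing envelopes, no deterministic causal controller improves the constant $1/2$, even on a known chain of integrators. Measurements are assumed exact, and the scheduled gain is unbounded when the envelope vanishes.
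\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecursive} design by backstepping \cite{KKK} differentiates every virtual control, so it needs a smooth model and $n$ derivatives of the reference for a plant of order $n$. Dynamic surface control \cite{DSC} and command filtered backstepping \cite{CFB,YSZ} replace these derivatives by filter outputs, at the cost of a residual error.

To remove this error, Ye and Song \cite{YS} combined time-varying command filters with a smoothed sign compensator. Their Theorem~1 concerns known bounded nonlinearities and a reference with one known bounded derivative. It asserts that all signals are bounded, and that the error reaches a residual set at a prescribed time and then tends to zero. The residual set depends on the initial state, and the proof takes a bound on the filter errors as given. In fact, under those assumptions zero error with bounded signals can be impossible for every input (Proposition~\ref{prop:counter}). An adaptive design in the same direction, for initial data in a given sublevel set, appears in \cite{Gol}. Prescribed-time tracking under mismatched nonvanishing uncertainty is studied in \cite{YS23}.

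Funnel control \cite{IRS} and prescribed performance control \cite{BR} need no model. The derivative-free designs in \cite{BR,SB} cover any relative degree, but use envelopes that stay away from zero. Vanishing envelopes are treated in \cite{LT} for relative degree one. The designs for higher relative degree in \cite{BIR,Lanza} feed back $n-1$ derivatives of the tracking error, which the state does not provide when the mismatched terms are unknown. Recently, Gkesoulis \emph{et al.} \cite{GVKB} obtained asymptotic tracking with a continuous input and a nonvanishing envelope. They assume a single-input plant in normal form, a reference with $n+2$ bounded derivatives, of which $n-1$ are measured, and gains above plant-dependent thresholds.

This paper asks when a vanishing envelope can be met with bounded signals, and how much a controller must know to meet it. To our knowledge, the following answers are new.
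\begin{itemize}
\item One explicit controller, with no model and no derivatives, enforces the envelope globally on a class of plants containing that of \cite{YS}. With the bounded gain and the references of \cite{YS}, all signals are bounded, and nothing is assumed about the filter errors.
\item For plants with smooth triangular unmatched terms, the signals remain bounded in vanishing envelopes whenever some bounded trajectory eventually tracks within a fraction $\theta<1/2$ of the envelope. This includes all bounded references with $n$ bounded derivatives, as well as rougher ones.
\item On a chain of integrators, no deterministic causal controller can improve the constant $1/2$, enforce a vanishing envelope with bounded sensitivity, or asymptotically track all feasible references with bounded input.
\end{itemize}

Several ingredients are borrowed. The time-varying command filter is from \cite{YS}, and its higher-order form is a high-gain observer \cite{KP}. The state and time scalings come from prescribed-time control \cite{SWHK,KKK20}, and the cascade of barrier gains from \cite{IRS,BR}. Nondecreasing gains are classical in adaptive tracking \cite{IR}, and integral action was combined with funnel feedback in \cite{IS}. Our reference compensator is related to the funnel pre-compensator \cite{BRe}, and our treatment of the initial error to the shifting function of \cite{SZ}.

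\section{Problem Formulation}
On an interval $[0,T_f)$ with $0<T_f\le\infty$, we study the plant
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=g_i(x,t)x_{i+1}+f_i(x,t),\quad i=1,\dots,n-1,\\
\dot x_n=g_n(x,t)u+f_n(x,t),
\end{array}\right.
\end{equation}
where $n\ge2$, $x_i,u\in\mathbb R^p$, and $x=(x_1,\dots,x_n)$ is measured. We write $\bar x_i=(x_1,\dots,x_i)$, and $e=x_1-x_d$ for the tracking error. The Euclidean norm is $|\cdot|$, and $W^{l,\infty}$ consists of the functions on $[0,T_f)$ whose weak derivatives of orders $0,\dots,l$ are bounded. Given $T\in(0,T_f)$ and an envelope $\rho$, we want $|e(t)|<\rho(t)$ for $t\ge T$, with bounded signals.

\begin{assumption}\label{A1}
The reference $x_d$ is locally Lipschitz on $[0,T_f)$. Only its present value is available.
\end{assumption}

\begin{assumption}\label{A2}
The unknown functions $f_i,g_i$ are measurable in $t$ and locally Lipschitz in $x$, locally uniformly in $t$. For every $R>0$ there are unknown $M_R,\gamma_R>0$ such that, for all $i$ and $t$,
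\[
|f_i(x,t)|+\|g_i(x,t)\|\le M_R,\qquad g_i(x,t)+g_i(x,t)^\top\ge2\gamma_RI\qquad\text{if }|\bar x_i|\le R.
\]
\end{assumption}

The next assumption is used only where it is named.

\begin{assumption}\label{A3}
For $i\le n-1$, the functions $f_i,g_i$ depend only on $(\bar x_i,t)$ and are of class $C^{n-i}$. Their partial derivatives up to this order are bounded on $\{|\bar x_i|\le R\}\times[0,T_f)$ for every $R$.
\end{assumption}

\begin{remark}
Assumption~\ref{A2} allows dependence on later states and arbitrary growth in $\bar x_i$. It covers the plants of \cite{YS}, after changing the signs of $x_2,\dots,x_n,u$ if necessary. Assumption~\ref{A3} allows mismatched nonvanishing disturbances. Proposition~\ref{prop:counter} will show that neither its smoothness nor its triangularity can simply be dropped.
\end{remark}

A gain $\mu:[0,T_f)\to(0,\infty)$ is called \emph{admissible} if it is nondecreasing and locally Lipschitz, and
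\begin{equation}\label{mu}
\int_0^{T_f}\mu\,dt=\infty,\qquad a:=\dot\mu/\mu^2\to0\quad\text{as }t\to T_f,
\end{equation}
the limit being taken outside a null set. Then $a$ is essentially bounded. The associated envelope is
\[
\rho=\mu^{-n}.
\]

\begin{remark}\label{rem:mu}
The bounded gain of \cite{YS} is admissible with $T_f=\infty$. So is $\mu=\varepsilon^{-1/n}e^{\lambda(t-T)/n}$ for $\varepsilon,\lambda>0$, which gives $\rho=\varepsilon e^{-\lambda(t-T)}$. For $T_f<\infty$ one may take $\mu=(T_f-t)^{-2}$.

Moreover, every positive continuous $\rho_0$ on $[0,T_f)$ lies above an admissible envelope. Let $h_0(t)=\min_{[0,t]}\rho_0^{1/n}$, and let $\kappa>0$ be continuous, with integral one and limit zero at $T_f$. Put $1/\mu(t)=\int_t^{T_f}\kappa h_0\,ds\le h_0(t)$. Then $a=\kappa h_0\to0$. The integral in \eqref{mu} diverges, by monotonicity if $T_f=\infty$, and because $1/\mu=O(T_f-t)$ otherwise.
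\end{remark}

A \emph{bounded trajectory} is a bounded pair $(x^*,u^*)$ that solves \eqref{plant} on $[0,T_f)$ from any initial state. We measure the difficulty of the task by
\begin{equation}\label{Theta}
\Theta=\inf_{(x^*,u^*)}\ \limsup_{t\to T_f}\frac{|x_1^*(t)-x_d(t)|}{\rho(t)},
\end{equation}
where the infimum is over all bounded trajectories. Thus $u^*$ may be chosen with full knowledge of the plant and of the future of $x_d$. The objective cannot be met by any means unless $\Theta\le1$.

For the analysis only, we call $r=(r_1,\dots,r_n)$ a \emph{comparison signal} if $r_i\in W^{n-i+1,\infty}$ for all $i$, and for every $R$ there is $L_R$ such that
\begin{equation}\label{comp}
|g_i(x,t)r_{i+1}(t)+f_i(x,t)-\dot r_i(t)|\le L_R\big(|\bar x_i-\bar r_i(t)|+\mu(t)^{-(n-i)}\big)
\end{equation}
for all $i\le n-1$, all $t$, and all $x$ with $|\bar x_i|\le R$.

\begin{lemma}\label{lem:traj}
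Under Assumptions~\ref{A2} and \ref{A3}, the state $x^*$ of every bounded trajectory is a comparison signal. The outputs $x_1^*$ of bounded trajectories are exactly the elements of $W^{n,\infty}$.
\end{lemma}

\textit{Proof:} We claim that $x_i^*\in W^{l,\infty}$ for $i\le n-l+1$ and $l=1,\dots,n$. For $l=1$ this follows from Assumption~\ref{A2}. Suppose it holds for $l$, and let $i\le n-l$. Then $\bar x^*_{i+1}\in W^{l,\infty}$, and $f_i,g_i$ have $l$ bounded derivatives on a ball containing the values of $\bar x_i^*$. Hence $\dot x_i^*\in W^{l,\infty}$, which proves the claim. For $r=x^*$, the vector on the left of \eqref{comp} is
\[
\big(g_i(\bar x_i,t)-g_i(\bar r_i,t)\big)r_{i+1}+f_i(\bar x_i,t)-f_i(\bar r_i,t),
\]
so \eqref{comp} follows from the mean value inequality.

Conversely, let $x_1^*\in W^{n,\infty}$. Assumption~\ref{A2} gives $\|g_i^{-1}\|\le1/\gamma_R$ for $|\bar x_i|\le R$. The recursion $x^*_{i+1}=g_i(\bar x_i^*,t)^{-1}(\dot x_i^*-f_i(\bar x_i^*,t))$ therefore gives $x^*_{i+1}\in W^{n-i,\infty}$ for $i<n$, and a bounded input $u^*=x^*_{n+1}$ for $i=n$. $\hfill\blacksquare$

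The following lemma handles every step of the design. A prime denotes $d/d\tau$, and differential relations hold almost everywhere.

\begin{lemma}\label{lem:stage}
Let $m\ge0$ be an integer and $0<\omega\le\infty$. Let $\eta,\nu,w_1,\dots,w_m:[0,\omega)\to\mathbb R^p$ and $\psi:[0,\omega)\to(0,1]$ be locally Lipschitz, with $\inf\psi>0$. Assume that $\xi=\eta+\nu$ satisfies $|\xi|<\psi$, put $k(\tau)=\max_{[0,\tau]}(\psi-|\xi|)^{-1}$, and suppose that
\begin{align}
\eta'&=G(w_1-k\xi)+d,\label{eta}\\
w_j'&=w_{j+1}-\binom mjk\xi+(m-j+1)aw_j,\qquad j=1,\dots,m.\label{w}
\end{align}
Here $G,a,\nu,w_{m+1}$ are bounded and measurable, $G+G^\top\ge2\gamma I$ for some $\gamma>0$, and either $G\equiv I$ or $\nu\equiv0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\omega<\infty$, and $d,\nu',\psi'$ belong to $\mathcal B:=L^\infty$;
\item[(b)] $\omega=\infty$, $d\in\mathcal B:=L^\infty+L^1$, $a\to0$, and $2\limsup|\nu|<\liminf\psi$ as $\tau\to\infty$.
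\end{itemize}
Then $k$ and $w=(w_1,\dots,w_m)$ are bounded. If $\nu\equiv0$ and $m\ge1$, then also $(w_1-k\xi)'\in\mathcal B$.
\end{lemma}

\textit{Proof:} The function $k\ge1$ is nondecreasing and locally Lipschitz, and $\xi,\eta$ are bounded. We write $c$ for positive constants independent of $\tau$. When differentiating norms, we use that a locally Lipschitz function has zero derivative almost everywhere on its zero set. By Gronwall's inequality, a locally Lipschitz $W\ge0$ is bounded if, on some interval $[\tau_0,\omega)$,
\begin{equation}\label{gron}
W'\le(-\lambda+\ell)W+b_0,\qquad\lambda>0,\quad\ell\in L^1,\quad b_0\in L^\infty+L^1.
\end{equation}

\textit{Step 1: $w$ is bounded.} We may assume $m\ge1$. Write \eqref{w} as
\begin{equation}\label{wvec}
w'=(A+aD)w+C(w_1-k\xi)+b.
\end{equation}
Here $(Aw)_j=w_{j+1}-\binom mjw_1$ for $j<m$ and $(Aw)_m=-w_1$. The blocks of $C$ are $\binom mjI$, the matrix $D$ is constant and diagonal, and $b=(0,\dots,0,w_{m+1})$. All eigenvalues of $A$ equal $-1$, so $A^\top P+PA\le-P$ for some $P>0$. Put $N(v)=(v^\top Pv)^{1/2}$. Any solution of $v'=(A+aD)v+F$ satisfies
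\begin{equation}\label{N}
N(v)'\le(-\tfrac12+c|a|)N(v)+N(F)\le(-\tfrac14+\ell)N(v)+N(F),
\end{equation}
where $\ell=\max\{c|a|-\frac14,0\}$ is integrable under both (a) and (b). There are three cases.

\emph{Case 1: $G\equiv I$.} By \eqref{eta} and \eqref{wvec}, the function $v=w-C\eta$ solves
\[
v'=(A+aD)v+(A+aD)C\eta-Cd+b.
\]
By \eqref{N} and \eqref{gron}, $v$ is bounded, and hence so is $w$.

\emph{Case 2: $\nu\equiv0$ and $k$ is unbounded.} Then $k\to\infty$ as $\tau\to\omega$. Put $q=\xi-w_1/k$, so that $w_1-k\xi=-kq$ and
\[
q'=-kGq+d-\frac{w_1'}{k}+\frac{k'}{k^2}w_1,\qquad|w_1'|\le c\,(N(w)+k|q|+1).
\]
Hence, for one sufficiently large $c$,
\begin{align*}
N(w)'&\le(-\tfrac14+\ell)N(w)+ck|q|+c,\\
|q|'&\le-(\gamma k-c)|q|+c\Big(\frac1k+\frac{k'}{k^2}\Big)N(w)+c+|d|.
\end{align*}
Let $\kappa=2c/\gamma$ and $W=N(w)+\kappa|q|$. For $\tau$ close to $\omega$ we have $\kappa c/k\le\frac18$ and $\gamma k/2-c\ge\frac18$, and then
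\[
W'\le\Big(-\frac18+\ell+\kappa c\frac{k'}{k^2}\Big)W+c+\kappa(c+|d|).
\]
Since $k'\ge0$ and $\int k'/k^2\le1$, this has the form \eqref{gron}. Thus $w$ is bounded.

\emph{Case 3: $\nu\equiv0$ and $k$ is bounded.} Then $|w'|\le c(|w|+1)$, which settles (a). Under (b), suppose that $w$ is unbounded. Choose $\tau_l\to\infty$ with $\tau_l\ge1$ and $M_l:=|w(\tau_l)|=\max_{[0,\tau_l]}|w|\to\infty$. The functions $v^l(s)=w(\tau_l+s)/M_l$ on $[-1,0]$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to some $v$ with $|v(0)|=1$. Passing to the limit in the integral form of \eqref{w} gives $v_j'=v_{j+1}$ for $j<m$. Hence $v_1\not\equiv0$.

Choose a vector $v_*\ne0$ and an interval $J\subset[-1,0]$ of positive length such that $|v_1^l-v_*|\le\gamma|v_*|/(2\|G\|_\infty)$ on $J$ for all large $l$ in the subsequence. Then
\[
\int_{\tau_l+J}v_*^\top Gw_1\,d\tau\ge\tfrac12\gamma|v_*|^2\,|J|\,M_l\to\infty.
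\]
However, the integrals of $Gw_1=\xi'+kG\xi-d$ over intervals of length at most one are uniformly bounded. This is a contradiction.

\textit{Step 2: $k$ is bounded.} We now have $\eta'=-kG\xi+d_*$ with $d_*=Gw_1+d\in\mathcal B$. It suffices to show that $\delta=\psi-|\xi|$ is bounded away from zero.

Under (a), the inequality $k\ge1/\delta$ gives
\[
\delta'\ge\gamma k|\xi|-c\ge\gamma(\psi-\delta)/\delta-c.
\]
The right side is positive when $\delta<\delta_0:=\gamma\inf\psi/(\gamma+c)$. Hence $\delta\ge\min\{\delta(0),\delta_0\}$.

Under (b), suppose that $k\to\infty$. Taking $\gamma=1$ when $G\equiv I$, we have in both alternatives
\[
|\eta|'\le-\gamma k(|\eta|-|\nu|)+c+\ell_1,\qquad0\le\ell_1\in L^1.
\]
Fix $\theta>\limsup|\nu|$. Eventually $\gamma k(\theta-|\nu|)\ge c$ and $\gamma k\ge1$, so $U=\max\{|\eta|-\theta,0\}$ satisfies $U'\le-U+\ell_1$. Thus $U\to0$, and $\limsup|\eta|\le\limsup|\nu|$. Consequently
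\[
\limsup|\xi|\le2\limsup|\nu|<\liminf\psi.
\]
Then $\inf\delta>0$, which contradicts $k\to\infty$.

\textit{Step 3: the derivative.} Let $\nu\equiv0$ and $m\ge1$. By \eqref{eta} and \eqref{w}, $\xi'\in\mathcal B$ and $w_1'\in L^\infty$. Under (a), $1/\delta$ is Lipschitz, and so is its running maximum $k$. Under (b), $k'\in L^1$ because $k$ is monotone and bounded. In both cases $w_1'-k'\xi-k\xi'\in\mathcal B$. $\hfill\blacksquare$

\section{Main Results}
\subsection{Time-varying command filters of decreasing order}
The design has stages $i=0,\dots,n$. Put $m_0=n-1$, and $m_i=n-i$ for $i\ge1$. The virtual control $\alpha_i$ drives a filter of order $m_i$:
\begin{equation}\label{filter}
\dot{\hat\alpha}_{i,j}=\hat\alpha_{i,j+1}+\binom{m_i}{j}\mu^j(\alpha_i-\hat\alpha_{i,1}),\qquad j=1,\dots,m_i,\qquad\hat\alpha_{i,m_i+1}:=0.
\end{equation}
Stage $n$ has no filter, and $\hat\alpha_{n,1}=0$. We set $\hat\alpha_{i,1}(0)=x_{i+1}(0)$ for $1\le i\le n-1$, and start all other filter states at zero. For $m_i=1$, equation \eqref{filter} is the filter of \cite{YS} with unit time constant.

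\subsection{Time-varying reference compensator}
Let $\beta$ be a scalar Lipschitz function with $\beta(0)=1$ and $\beta=0$ on $[T,T_f)$, for example $\beta=\max\{1-t/T,0\}$. Stage $0$ generates the command $y$ for $x_1$ by
\begin{equation}\label{ref}
\dot y=\alpha_0,\qquad y(0)=x_1(0),\qquad z_0=y-x_d-\beta e(0).
\end{equation}
Its purpose is to keep the rough part of the reference away from the plant.

\subsection{Controller with nondecreasing barrier gains}
The remaining errors and the scaled errors are
\begin{equation}\label{z}
z_1=x_1-y,\qquad z_i=x_i-\alpha_{i-1}\quad(2\le i\le n),\qquad\xi_i=\mu^{m_i+1}z_i\quad(0\le i\le n).
\end{equation}
Let $\psi_1=1-|\xi_0|$, and $\psi_i=1$ for $i\ne1$. For $i=0,\dots,n$ we choose
\begin{equation}\label{law}
k_i(t)=\max_{0\le s\le t}\frac1{\psi_i(s)-|\xi_i(s)|},\qquad\alpha_i=\hat\alpha_{i,1}-k_i\mu z_i,\qquad u=\alpha_n.
\end{equation}
These quantities are evaluated in the order $i=0,\dots,n$, so there is no algebraic loop. A \emph{solution} is a locally absolutely continuous solution along which all margins $\psi_i-|\xi_i|$ are positive. The initialization gives $z_i(0)=0$, so all margins equal one at $t=0$, whatever $x(0)$ is. The \emph{closed-loop signals} are $x,u,y,\alpha_i,\hat\alpha_{i,j}$ and $k_i$. The scheduled function $\mu$ is not counted among them.

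\begin{remark}
Each filter output is fed back into its own virtual control. The filter error $\alpha_i-\hat\alpha_{i,1}$ therefore equals the feedback term $-k_i\mu z_i$, and no bound on it has to be assumed. The controller consists of $n(n+1)/2$ integrators in $\mathbb R^p$ and $n+1$ scalar running maxima. None of its parameters depends on the plant functions.
\end{remark}

\begin{proposition}\label{prop:bound}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\mu$ be admissible, and consider a solution of \eqref{plant}, \eqref{filter}--\eqref{law} on $[0,t_m)$. All closed-loop signals are bounded on $[0,t_m)$ in each of the following cases:
\begin{itemize}
\item[(a)] $t_m<T_f$;
\item[(b)] $t_m=T_f$, and some comparison signal satisfies $\limsup_{t\to T_f}|r_1-x_d|/\rho<1/2$.
\end{itemize}
In case (b), moreover, $x_i-r_i=O(\mu^{-(n-i+1)})$ for $i=1,\dots,n$.
\end{proposition}

\textit{Proof:} In case (a) take $r=0$. It satisfies \eqref{comp} on $[0,t_m)$, by Assumption~\ref{A2} and the boundedness of $\mu$ there. We use the time $\tau=\int_0^t\mu\,ds$, which ranges over $[0,\omega)$, with $\omega<\infty$ in case (a) and $\omega=\infty$ in case (b). Thus $(\cdot)'=\mu^{-1}d/dt$ and $(\mu^l)'=la\mu^l$. The two cases correspond to those of Lemma~\ref{lem:stage}, and $\mathcal B$ is the space defined there. All closed-loop signals are locally Lipschitz.

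Put $r_{n+1}=0$, $s_0=\dot r_1$, and $s_i=r_{i+1}$ for $i\ge1$. Then $s_i\in W^{m_i,\infty}$. At stage $i$ write $m=m_i$ and
\begin{equation}\label{wdef}
w_j=\mu^{m-j+1}\big(\hat\alpha_{i,j}-s_i^{(j-1)}\big),\qquad j=1,\dots,m+1,
\end{equation}
where the derivatives of $s_i$ are taken in $t$. The function $w_{m+1}=-s_i^{(m)}$ is bounded. By \eqref{filter} and \eqref{law}, for $j\le m$,
\[
w_j'=\mu^{m-j}\Big(\hat\alpha_{i,j+1}-s_i^{(j)}-\binom mj\mu^{j+1}k_iz_i\Big)+(m-j+1)aw_j.
\]
This is \eqref{w} with $k=k_i$ and $\xi=\xi_i$. In addition,
\begin{equation}\label{alpha}
\mu^m(\alpha_i-s_i)=w_1-k_i\xi_i.
\end{equation}

Let $\chi_i=x_i-z_i$, that is, $\chi_1=y$ and $\chi_i=\alpha_{i-1}$ for $i\ge2$. We prove for $i=1,\dots,n$ that
\begin{equation}\label{H}
\mu^{m_j+1}(x_j-r_j)\in L^\infty\quad(1\le j\le i),\qquad\mu^{m_i}(\dot\chi_i-\dot r_i)\in\mathcal B.
\end{equation}

\textit{Step 0:} Let $\eta=\mu^n(y-r_1)$ and $\nu=\mu^n(r_1-x_d-\beta e(0))$, so that $\xi_0=\eta+\nu$. In case (a), $\nu$ and $\nu'$ are bounded. In case (b), $\nu$ is continuous and $\limsup|\nu|<1/2$, because $\beta$ vanishes after $T$. In both cases $\nu$ and $\eta$ are bounded. By \eqref{ref} and \eqref{alpha},
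\[
\eta'=w_1-k_0\xi_0+na\eta.
\]
Lemma~\ref{lem:stage} applies with $G=I$, $\psi=1$ and $d=na\eta$. It shows that $k_0$ and $w$ are bounded. Hence $\mu^n(x_1-r_1)=\xi_1+\eta$ and $\mu^{n-1}(\dot y-\dot r_1)=w_1-k_0\xi_0$ are bounded, which is \eqref{H} for $i=1$. Also $\psi_1\ge1/\sup k_0>0$. In case (a), $\xi_0'=\eta'+\nu'$ is bounded, and hence so is $\psi_1'$.

\textit{Step $i$} ($1\le i\le n-1$): Assume \eqref{H} for $i$. Since $\mu\ge\mu(0)>0$, the vector $\bar x_i$ is bounded. By Assumption~\ref{A2}, the matrix $G=g_i(x(t),t)$ satisfies the conditions of Lemma~\ref{lem:stage}, whatever the later states do. Let $\Delta_i=g_ir_{i+1}+f_i-\dot r_i$ along the solution. By \eqref{comp} and \eqref{H}, $\mu^m\Delta_i$ is bounded. From \eqref{z} and \eqref{alpha},
\begin{equation}\label{next}
\mu^m(x_{i+1}-r_{i+1})=\xi_{i+1}+w_1-k_i\xi_i.
\end{equation}
Since $\dot z_i=G(x_{i+1}-r_{i+1})+\Delta_i-(\dot\chi_i-\dot r_i)$, we obtain $\xi_i'=G(w_1-k_i\xi_i)+d$ with
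\[
d=G\xi_{i+1}+\mu^m\Delta_i-\mu^m(\dot\chi_i-\dot r_i)+(m+1)a\xi_i.
\]
As $|\xi_{i+1}|<1$, we have $d\in\mathcal B$. Lemma~\ref{lem:stage}, with $\nu=0$ and $\psi=\psi_i$, shows that $k_i$ and $w$ are bounded and that $(w_1-k_i\xi_i)'\in\mathcal B$. Thus \eqref{next} is bounded. Differentiating \eqref{alpha} gives
\[
\mu^{m-1}(\dot\alpha_i-\dot r_{i+1})=(w_1-k_i\xi_i)'-ma(w_1-k_i\xi_i)\in\mathcal B.
\]
This proves \eqref{H} for $i+1$.

\textit{Step $n$:} By \eqref{H} for $i=n$, the state $x$ is bounded and $\dot\chi_n\in\mathcal B$. Since $u=-k_n\xi_n$,
\[
\xi_n'=-k_ng_n\xi_n+(f_n-\dot\chi_n+a\xi_n).
\]
Lemma~\ref{lem:stage}, with $m=0$, $w_1=0$ and $\nu=0$, shows that $k_n$ and $u$ are bounded.

Finally, $y=r_1+\mu^{-n}\eta$ is bounded by Step 0. The signals $\hat\alpha_{i,j}$ and $\alpha_i$ are bounded by \eqref{wdef} and \eqref{alpha}. The estimate of $x_i-r_i$ is part of \eqref{H}. $\hfill\blacksquare$

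The main theorem follows from this proposition.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\mu$ be admissible, and let $T\in(0,T_f)$. For every $x(0)$, the closed loop \eqref{plant}, \eqref{filter}--\eqref{law} has a unique solution on $[0,T_f)$, the input is locally Lipschitz, and
\begin{equation}\label{perf}
|e(t)-\beta(t)e(0)|<\rho(t),\qquad0\le t<T_f.
\end{equation}
In particular, $|e(t)|<\rho(t)$ for $t\ge T$, and $e(t)\to0$ as $t\to T_f$ if $\mu\to\infty$. All closed-loop signals are bounded on $[0,T_f)$ in each of the following cases:
\begin{enumerate}
\item $\mu$ is bounded and $x_d\in W^{1,\infty}$.
\item Assumption~\ref{A3} holds and $\Theta<1/2$. Under Assumption~\ref{A3}, every $x_d\in W^{n,\infty}$ has $\Theta=0$ for every admissible $\mu$.
\item $x_d=0$, and for every $R$ there is $L_R$ such that $|f_i(x,t)|\le L_R|\bar x_i|$ whenever $i<n$ and $|\bar x_i|\le R$. In this case $x_i=O(\mu^{-(n-i+1)})$ for all $i$.
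\end{enumerate}
\end{theorem}

\textit{Proof:} \textit{Step 1: existence.} Let $X$ collect $x$, $y$ and the filter states. Suppose that a solution is given on $[0,t_0]$, where $0\le t_0<T_f$. Consider its continuous extensions to a short interval $[t_0,t_1]$ that stay close to $X(t_0)$. The running maximum is $1$-Lipschitz in the supremum norm. By induction on $i$, the margins stay uniformly positive on this set, and $\xi_i,k_i,\alpha_i$ are bounded Lipschitz functionals of the extension. The contraction principle, applied to the integral equation for $X$, gives a unique local continuation. Hence there is a unique maximal solution, defined on some $[0,t_m)$, and its signals are locally Lipschitz.

Suppose that $t_m<T_f$. By Proposition~\ref{prop:bound}(a), all signals are bounded, and so is $\dot X$. Thus $X$ extends continuously to $t_m$. The margins at $t_m$ are at least $1/\sup k_i>0$, so the solution can be continued. This contradicts maximality, and $t_m=T_f$.

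\textit{Step 2: performance.} We have $e-\beta e(0)=z_0+z_1=\rho(\xi_0+\xi_1)$. The margin of stage $1$ is $1-|\xi_0|-|\xi_1|>0$. This gives \eqref{perf}.

\textit{Step 3: boundedness.} In each case we find a comparison signal for Proposition~\ref{prop:bound}(b). In case 1), $T_f=\infty$ and $\inf\rho>0$. Mollifying $x_d$ gives $r_1\in W^{n,\infty}$ with $|r_1-x_d|\le\frac14\inf\rho$. Take $r_2=\dots=r_n=0$. The left side of \eqref{comp} is then bounded for $|\bar x_i|\le R$, and $\mu^{-(n-i)}$ is bounded away from zero, so \eqref{comp} holds. In case 2), definition \eqref{Theta} provides a bounded trajectory with $\limsup|x_1^*-x_d|/\rho<1/2$, and we take $r=x^*$ by Lemma~\ref{lem:traj}. The same lemma gives $\Theta=0$ for $x_d\in W^{n,\infty}$. In case 3), take $r=0$. $\hfill\blacksquare$

For smooth triangular plants, the design thus reaches zero error for every reference for which this is possible at all, provided that the envelope shrinks slowly enough.

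\begin{corollary}\label{cor}
Let $T_f=\infty$ and let Assumptions~\ref{A1}--\ref{A3} hold. The following are equivalent:
\begin{enumerate}
\item Some bounded trajectory satisfies $x_1^*-x_d\to0$.
\item There is $r_1\in W^{n,\infty}$ with $x_d-r_1\to0$.
\item For some admissible $\mu$, the controller \eqref{filter}--\eqref{law} gives bounded closed-loop signals and $e\to0$ from every initial state.
\end{enumerate}
\end{corollary}

\textit{Proof:} Lemma~\ref{lem:traj} shows that 1) and 2) are equivalent, and 3) clearly implies 1). Assume 2). Choose $t_1>0$ and $t_{l+1}\ge t_l+1$ such that $|x_d-r_1|\le(l+1)^{-n-1}$ on $[t_l,\infty)$. Let $\mu=1$ on $[0,t_1]$, let $\mu(t_l)=l$, and interpolate linearly. Then $\mu\to\infty$ and $\dot\mu\le1$, so $\mu$ is admissible. Since $\mu^n|x_d-r_1|\to0$, we have $\Theta=0$, and Theorem~\ref{thm:main} gives 3). $\hfill\blacksquare$

\subsection{Limits on every causal design}
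Consider the scalar chain $x_1^{(n)}=u$ with $n\ge2$ and $x(0)=0$. It satisfies Assumptions~\ref{A2} and \ref{A3}. A \emph{causal controller} is any map from $C^\infty$ references to locally essentially bounded inputs such that references which agree on $[0,t]$ give inputs which agree on $[0,t]$. It may know the plant, be discontinuous, and use all derivatives of $x_d$.

\begin{theorem}\label{thm:lower}
For this plant, every causal controller has the following properties.
\begin{enumerate}
\item Let $\mu\to\infty$ be admissible. There is a smooth $x_d\in W^{1,\infty}$ with $\Theta\le1/2$ for which either $u$ is unbounded, or $|e(t_l)|>\rho(t_l)$ along a sequence $t_l\to T_f$.
\item Let $\mu\to\infty$ be admissible, and suppose that $|e|<\rho$ on $[T,T_f)$ for all smooth references of compact support. For every $t$ close to $T_f$, there are two such references at uniform distance $3\rho(t)$ whose inputs differ by at least $n!$ in $L^\infty[0,t]$.
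\item Let $T_f=\infty$. There is a smooth $x_d\in W^{1,\infty}$ that satisfies the conditions of Corollary~\ref{cor} and for which either $u$ is unbounded or $e\not\to0$.
\end{enumerate}
\end{theorem}

\textit{Proof:} Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $[-1,1]$ and with $\varphi=1$ on $[-\frac12,\frac12]$. For 1) and 2) let $h=1/\mu$, so that $h\to0$ and $\dot h=-a\to0$. If $T_f<\infty$, this gives $h(t)=o(T_f-t)$. For finite or infinite $T_f$, the interval $[t-h(t),t+h(t)]$ therefore lies in $(T,T_f)$ when $t$ is close to $T_f$. On this interval, $\rho/\rho(t)\to1$ uniformly as $t\to T_f$.

1) Choose $t_l\uparrow T_f$ such that these intervals are disjoint and $h_l=h(t_l)\le\frac14$. Put $\epsilon_l=h_l^{3/2}\le h_l/2$ and $H_l=(1+h_l^{1/2})h_l^n$. For signs $\sigma_l=\pm1$ define
\[
x_d(t)=\sum_l\sigma_lH_l\,\varphi\Big(\frac{t-t_l}{\epsilon_l}\Big),\qquad
r_1(t)=\frac12\sum_l\sigma_lH_l\,\varphi\Big(\frac{t-t_l}{h_l}\Big).
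\]
Then $x_d\in W^{1,\infty}$ because $n\ge2$, and $r_1\in W^{n,\infty}$. The wide bump equals one on the support of the narrow bump, so $|x_d-r_1|\le H_l/2$ on the $l$th interval. Both functions vanish outside the intervals. Hence $\Theta\le1/2$ for every choice of signs.

By causality, the number
\[
P_l=\sum_{j=0}^{n-1}x_{j+1}(t_l-\epsilon_l)\,\epsilon_l^j/j!
\]
depends only on $\sigma_1,\dots,\sigma_{l-1}$. Choose the signs recursively so that $\sigma_lP_l\le0$. If $u$ is bounded, Taylor's formula gives $|x_1(t_l)-P_l|\le\|u\|_\infty\epsilon_l^n$. Since $x_d(t_l)=\sigma_lH_l$,
\[
|e(t_l)|\ge H_l-\|u\|_\infty\epsilon_l^n=\rho(t_l)\big(1+h_l^{1/2}-\|u\|_\infty h_l^{n/2}\big).
\]
This exceeds $\rho(t_l)$ for all large $l$.

2) Take the references $0$ and $3\rho(t)\varphi((\cdot-t)/h(t))$, with inputs $u$ and $\tilde u$. The two states coincide until $t-h(t)$. At time $t$ the outputs differ by more than $\rho(t)=h(t)^n$. By Taylor's formula they differ by at most $\|u-\tilde u\|_{L^\infty[0,t]}\,h(t)^n/n!$, and the claim follows.

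3) Suppose that the controller succeeds on all such references. Let $\phi_l(t)=l^{-3/2}\sin lt$. A smooth reference that eventually equals $\phi_l$ lies in $W^{n,\infty}$, so $x_1-\phi_l\to0$. The $n$th difference quotients of $x_1$ are bounded by $\|u\|_\infty$. By periodicity, the same holds for those of $\phi_l$. Letting the step tend to zero gives $\|u\|_\infty\ge l^{n-3/2}\ge l^{1/2}$.

Start with the reference $\phi_1$ and $t_0=0$. Suppose that the $l$th reference equals $\phi_l$ after $t_{l-1}+1$. Choose $t_l\ge t_{l-1}+1$ such that its input satisfies $\|u\|_{L^\infty[0,t_l]}\ge l^{1/2}/2$. Let the next reference agree with it until $t_l$, pass from $\phi_l$ to $\phi_{l+1}$ on $[t_l,t_l+1]$ by a fixed smooth convex interpolation, and equal $\phi_{l+1}$ afterwards. The limiting reference is smooth, and it tends to zero together with its derivative. It therefore satisfies condition 2) of Corollary~\ref{cor} with $r_1=0$. By causality its input is unbounded, a contradiction. $\hfill\blacksquare$

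\begin{remark}
By part 1), the condition $\Theta<1/2$ of Theorem~\ref{thm:main} cannot be relaxed even to $\Theta\le1/2$. The factor two that separates it from the necessary condition $\Theta\le1$ is thus the price of causality. By part 2), every design that enforces a vanishing envelope has sensitivity at least of order $1/\rho$. For comparison, with the $k_i$ held fixed our controller is linear, with coefficients $O(\mu^n)=O(1/\rho)$. By part 3), the dependence of $\mu$ on the reference in Corollary~\ref{cor} cannot be avoided.
\end{remark}

The last result explains why zero error needs assumptions beyond those of \cite{YS}.

\begin{proposition}\label{prop:counter}
Let $p=1$ and $T_f=\infty$. In each of the following cases, no bounded trajectory satisfies $x_1^*-x_d\to0$.
\begin{enumerate}
\item The plant is a chain of $n$ integrators, and $x_d=|\sin t|^{n-1/2}$, which is of class $C^{n-1}$.
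\item The plant is such a chain with one continuous $2\pi$-periodic disturbance $f_i(t)\notin W^{n-i,\infty}$, where $i<n$, and $x_d=0$.
\item The plant is $\dot x_1=x_2-\sin x_2$, $\dot x_2=u$, and $x_d=\sin t$.
\end{enumerate}
\end{proposition}

\textit{Proof:} Suppose that such a trajectory exists. The shifts $x^*(\cdot+2\pi l)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded Lipschitz function $\tilde x$, which solves the first $n-1$ plant equations and has $\tilde x_1=x_d$. In case 1) this gives $x_d\in W^{n,\infty}$, which is false. In case 2) it gives $\tilde x_1=\dots=\tilde x_i=0$, so $f_i=-\tilde x_{i+1}\in W^{n-i,\infty}$, which is also false. In case 3) it gives $\tilde x_2-\sin\tilde x_2=\cos t$. Hence $\tilde x_2(\pi/2)=0$ and $|\cos t|\le|\tilde x_2|^3/6=O(|t-\pi/2|^3)$, again a contradiction. $\hfill\blacksquare$

\begin{remark}
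Case 1) meets all the assumptions of \cite{YS}, so Theorem~1 there does not hold in the stated generality. With $n=3$, the same case shows that two bounded derivatives of the reference, as assumed in \cite{Gol}, are not sufficient in general either. On the whole class of \cite{YS}, case 1) of our Theorem~\ref{thm:main} proves boundedness, with a residual radius that is assigned in advance and is independent of the initial state. Cases 2) and 3) give zero error at a prescribed rate. None of the three cases uses $f_i$, $g_i$ or $\dot x_d$ in the controller.
\end{remark}

\section{Design Example}
We apply the theorem to the electromechanical system used in \cite{YSZ,YS}, with disturbances added:
\[
\dot x_1=x_2+d_1,\qquad
\dot x_2=x_3-\frac NM\sin x_1-\frac BMx_2+d_2,\qquad
\dot x_3=u-\frac{K_m}{ML}x_2-\frac H{ML}x_3+d_3.
\]
The parameters are unknown, as are $d_1,d_2,d_3$ and their bounds. Assumptions~\ref{A2} and \ref{A3} hold if $d_1\in C^2\cap W^{2,\infty}$, $d_2\in C^1\cap W^{1,\infty}$ and $d_3\in L^\infty$. With $z_i$ and $k_i$ from \eqref{ref}--\eqref{law}, the controller is
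\begin{gather*}
\dot y=\hat\alpha_{0,1}-k_0\mu z_0,\qquad\dot{\hat\alpha}_{2,1}=-k_2\mu^2z_2,\qquad u=-k_3\mu z_3,\\
\dot{\hat\alpha}_{i,1}=\hat\alpha_{i,2}-2k_i\mu^2z_i,\qquad\dot{\hat\alpha}_{i,2}=-k_i\mu^3z_i,\qquad i=0,1.
\end{gather*}
The following statements are consequences of Theorem~\ref{thm:main}; no numerical experiment is reported.

Let $x_d=0.5\sin t+0.5\sin0.5t$, $T=2$ and $\mu=10\exp((t-2)/3)$. From every initial state, all closed-loop signals are bounded and $|e(t)|<10^{-3}\exp(2-t)$ for $t\ge2$. Both conclusions persist if the ripple $0.49\rho(t)\sin(\exp t)$ is added to $x_d$, since then $\Theta\le0.49$, although $\ddot x_d$ becomes unbounded. For the original reference with $T=1$, $T_f=2$ and $\mu=(2-t)^{-2}$, the signals are bounded on $[0,2)$ and $|e(t)|<(2-t)^6$ on $[1,2)$.

\section{Conclusions}
Time-varying command filters of decreasing order, combined with nondecreasing barrier gains, give global tracking in a prescribed envelope without a model or reference derivatives. For smooth triangular plants, the signals remain bounded in vanishing envelopes under the condition $\Theta<1/2$, and no deterministic causal controller improves this constant over the class. The results assume exact measurements and known control directions. They give no explicit bound on the input, and for a finite $T_f$ they make no statement beyond $T_f$. Input constraints, sampled implementation and internal dynamics remain to be studied.

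\end{document}
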